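# Recognizing Separated Grassmann Constellations from Multiuser Superpositions: A Polynomial-Time Algorithm and a Sharp User Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Automatic modulation recognition* (AMR) of a Grassmann constellation can be done by clustering when one user transmits. When $K$ users transmit at once, the joint constellation can have size exponential in $K$, and its recognition has been left open. This paper gives an algorithm that recovers all codewords from unlabeled superpositions, in time polynomial in $K$, the number of codewords and the dimensions. The constellations need not be random or generic. The guarantee has four main requirements:

- The normalized minimum distance is at least a constant.
- Users are active independently, with nearly equal probabilities that are less than one.
- The interference in every direction of the traceless covariance space is polynomially small.
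- The receive array is large enough.

Under a further separation condition on pairs of codewords, the algorithm also assigns codewords to users. A matching limit is proved for sporadic single-antenna users with balanced traffic. With symbol duration $T$, about $T^\kappa$ active users and $T^\nu$ receive antennas, recognition takes polynomial time if $\kappa<\min(2,1+\nu/2)$. Above this threshold and for prime $T$, the worst-case number of symbols needed is $T^{\Theta(\log T)}$, even with unlimited computation and no noise.

## I. Introduction

A non-coherent receiver can detect Grassmann symbols without knowing the channel, but it must know the constellation. Du, Zhu, Zhang and Huang [1] proposed to learn the constellation from the received data. For one user at high *signal-to-noise ratio* (SNR), the column spaces of the received symbols gather around the codewords, so clustering can recover them. Their paper ends by naming multiuser constellation detection as an open direction.

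The multiuser problem has a different character. Each observation combines many codewords, and a dataset of polynomial size may never contain the same combination twice. If the active transmit antennas outnumber the time slots, the signal space can be all of $\mathbb C^T$. There are then no clusters to find. This paper asks whether efficient recognition is still possible, and for how many users.

### A. Related Work and Motivation

*1) Non-coherent Multiple Access:* Joint constellation design [2] and multiuser detection [3] assume that the receiver knows the constellations. So does the blind MIMO decoder of [4]. With known random codebooks and a large array, covariance-based detection supports $T^2$ active users up to logarithmic factors [5]. It is natural to ask whether a receiver with no codebook can approach this scale.

*2) Learning Mixtures and Dictionaries:* The received signal is a mixture of centered Gaussians, with one component for each combination of codewords. Recent algorithms learn location mixtures in time polynomial in the number of components [6]–[8], and centered mixtures in time polynomial in the dimension [9]. Here, however, the number of components can itself be exponential.

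One can instead view the received covariance as a sparse combination of unknown matrices, as in dictionary learning. Efficient methods exist for incoherent [10] and random [11] dictionaries, and when tensor powers of a fixed order are well conditioned [12]. The closest worst-case results are the sum-of-squares algorithms of [13], [14]. They allow more general coefficient distributions than those used here. However, their tensor order grows with the logarithm of the overcompleteness, so their guarantees are at best quasi-polynomial for a polynomially overcomplete dictionary.

### B. Contributions

The first contribution is a recognition algorithm that runs in polynomial time under the separation, activity, load and array assumptions of Section IV (Theorem 1). It needs no prior knowledge of the exact number of codewords or users. If codewords are not shared and their pairwise sums are separated, it also recovers each user's own constellation (Theorem 2). To the best of our knowledge, no polynomial bound was known for worst-case constellations in this setting.

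The second contribution is a sharp threshold, in the exponents, for sporadic single-antenna users with balanced traffic (Theorem 3). The polynomial regime ends at $K\approx\min(T^2,T\sqrt{N_r})$, where $N_r$ is the number of receive antennas. The same exponent limits efficient and computationally unbounded receivers.

The key step is a reduction to one virtual user. Cumulants add over users, but they contain cross terms between the codewords of each user, and these can dominate at logarithmic order. All Grassmann codewords have equal energy, so the received energy counts the active users. Differentiating a constant number of times with respect to the variable conjugate to this count removes the cross terms to any inverse-polynomial accuracy.

Several tools are borrowed. The nested projections in Section VI are due to Liu and Li [6], in the general form of Diakonikolas and Kane [7]. The cumulant identity in Section V-B is Good's [15], and the diagonalization step is Jennrich's algorithm [16]. The expansion in Section V-A is in the spirit of decompounding [17] and of fugacity expansions in statistical mechanics. The lower bounds use the familiar principle of moment matching, as in [18].

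## II. Mathematical Preliminaries

### A. Embedding the Grassmannian

A codeword is a matrix $\boldsymbol\mu_\ell\in\mathbb C^{T\times N_t}$ with orthonormal columns, and $P_\ell=\boldsymbol\mu_\ell\boldsymbol\mu_\ell^H$ is its projector. The Procrustes distance is given by
$$d_p^2(\boldsymbol\mu_\ell,\boldsymbol\mu_{\ell'})=N_t-\operatorname{tr}(P_\ell P_{\ell'})=\tfrac12\|P_\ell-P_{\ell'}\|^2 .$$
Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_{\rm op}$ is the operator norm. We assume $T\ge4N_t$.

Let $\mathbb H$ be the real space of traceless Hermitian $T\times T$ matrices. Define
$$v_\ell=\varsigma^{-1}\big(P_\ell-\tfrac{N_t}{T}I\big)\in\mathbb H,\qquad \varsigma^2=N_t(1-N_t/T).$$
These are unit vectors, and
$$\langle v_\ell,v_{\ell'}\rangle=1-d_p^2(\boldsymbol\mu_\ell,\boldsymbol\mu_{\ell'})/\varsigma^2\ \ge\ -1/3. \tag{1}$$

### B. Tensors and Cumulants

The operator norm of a tensor of order $2e$ is that of the matrix with the first $e$ indices as rows. Contractions with complex tensors are bilinear. Cumulants are the derivatives at zero of the logarithm of the moment generating function. We use the *moment–cumulant formula*: a joint moment is the sum, over all partitions of its factors, of the products of the cumulants of the parts.

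### C. Matrix Inequalities

Let $S$ be a sum of independent $T\times T$ matrices lying between $0$ and $I$. The matrix Chernoff bounds [19] give
$$\Pr(\lambda_{\max}(S)\ge x)\le Te^{-x}\quad\text{for }x\ge8\lambda_{\max}(\mathbb ES), \tag{2}$$
$$\Pr\big(\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\mathbb ES)\big)\le Te^{-\lambda_{\min}(\mathbb ES)/8}. \tag{3}$$

A symmetric perturbation of operator norm $\epsilon$ moves the eigenvalues of a symmetric matrix by at most $\epsilon$ (Weyl). If all eigenvalue gaps are at least $\gamma\ge4\epsilon$, it moves the unit eigenvectors by $O(\epsilon/\gamma)$, up to sign (Davis–Kahan). See [20].

## III. System Model

Consider finitely many users, each with $N_t$ antennas and its own constellation. The union of the constellations is $\mathcal F=\{\boldsymbol\mu_1,\dots,\boldsymbol\mu_L\}$. Users may share codewords.

In each block of $T$ slots, user $k$ sends $\boldsymbol\mu_\ell$ with probability $p_{k\ell}$. It is idle with probability $1-p_k$, where $p_k=\sum_\ell p_{k\ell}$. The choices are independent across users and blocks. The *rate* of codeword $\ell$ is $\lambda_\ell=\sum_kp_{k\ell}$, and $K=\sum_kp_k$ is the mean number of active users.

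The received $T\times N_r$ symbol is
$$Y=\sum_{k\ \rm active}X_kH_k+\sigma W,\qquad \sigma^2=\frac{N_t}{\rho T},$$
where $X_k$ is the codeword of user $k$ and $\rho$ is the common SNR. The matrices $H_k$ and $W$ have independent $\mathcal{CN}(0,1)$ entries, drawn afresh in every block.

Let $A$ be the number of active users, and let $U$ be the sum of the vectors $v_\ell$ of their codewords. Given the transmitted codewords, the columns of $Y$ are independent $\mathcal{CN}(0,\Sigma)$ vectors, with
$$\Sigma=\big(\sigma^2+\tfrac{N_t}{T}A\big)I+\varsigma U .$$
The *load* and the *interference level* are defined as
$$\beta=\Big\|\sum_\ell\lambda_\ell\,v_\ell\otimes v_\ell\Big\|_{\rm op},\qquad \Gamma=\|\mathbb E\Sigma\|_{\rm op}.$$

## IV. Problem Formulation

A receiver *recognizes $\mathcal F$ with accuracy $\epsilon$* if it outputs $L$ codewords that, after a permutation, are within Procrustes distance $\epsilon$ of the true ones. Its only data are independent copies of $Y$.

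Fix constants $c\in(0,1]$ and $\delta\in(0,1/2]$. Let $n$ be a size parameter such that
$$T,\ N_r,\ L,\ K,\ \sigma^2\le n,\qquad \lambda_\ell\ge1/n\quad\text{for all }\ell,$$
and put $\eta=n^{-c}$. All statements are for $n$ large enough in terms of the fixed constants. Exponents in $n^{O(1)}$ may depend on those constants. Running time counts real arithmetic operations, with eigendecompositions at polynomial cost.

**Assumption 1 (Receiver Knowledge).** The receiver knows $T,N_t,N_r,\sigma,n,c,\delta$ and the number $p$ below.

**Assumption 2 (Separation).** Distinct codewords satisfy $d_p^2\ge\delta N_t$.

**Assumption 3 (Activity).** There is $p\in[0,1-1/n]$ such that $|p_k-p|\le\eta(1-p)$ for all $k$.

This covers users with a common activity probability, which may be as large as $1-1/n$. With $p=0$, it covers sporadic users with arbitrary unknown $p_k\le\eta$.

**Assumption 4 (Load and Array).** $\beta\le\eta$ and $N_r\ge(1+\Gamma^2/N_t)\log^9n$.

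To interpret this, suppose that the constellation were known. Sending codeword $\ell$ raises the correlation $\langle v_\ell,U\rangle$ by one. The other users contribute variance at most $\beta$. Estimating the correlation from $Y$ adds variance at most $\|\Sigma\|_{\rm op}^2/(N_r\varsigma^2)$. Assumption 4 asks that both be small. It also implies $\lambda_\ell\le\eta$.

For heavier loads we use the following alternative.

**Assumption 4′.** $p=0$ and $N_r\ge\log^2n$.

Sections V and VI assume Assumptions 1–3, together with either Assumption 4 or Assumption 4′.

## V. Multiuser Constellation Detection: From Superpositions to One Virtual User

### A. Removing Cross Terms by Counting Users

For $S\in\mathbb H$, define
$$\varepsilon_k=\frac{p_k-p}{1-p},\qquad \phi_k(S)=\sum_\ell p_{k\ell}\big(e^{\langle S,v_\ell\rangle}-1\big),\qquad f_k=\frac{\varepsilon_k+\phi_k}{1-\varepsilon_k}.$$
Put $z(u)=e^u/(1-p+pe^u)$. User $k$ contributes the following factor to $\mathbb Ee^{\langle S,U\rangle+uA}$:
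$$1-p_k+e^u(p_k+\phi_k)=(1-p+pe^u)(1-\varepsilon_k)\big(1+z(u)f_k\big).$$
Since $|f_k(0)|\le2\eta$, its logarithm can be expanded near the origin. Thus
$$\Psi(S,u):=\log\mathbb Ee^{\langle S,U\rangle+uA}=\Psi_0(u)+\sum_{r\ge1}\frac{(-1)^{r-1}}r\,z(u)^r\sum_kf_k(S)^r, \tag{4}$$
where $\Psi_0$ does not depend on $S$.

For $t\ge1$, define
$$C_{t,j}=\nabla_S^t\partial_u^j\Psi(0,0),\qquad M_t^{(r)}=\sum_k\nabla^t(f_k^r)(0).$$
The tensors $C_{t,j}$ are the joint cumulants of $U$ and $A$. The term $r=1$ in (4) gives
$$M_t^{(1)}=\sum_\ell w_\ell v_\ell^{\otimes t},\qquad w_\ell=\sum_k\frac{p_{k\ell}}{1-\varepsilon_k}\in[\lambda_\ell/2,\,2\lambda_\ell]. \tag{5}$$
Up to normalization, these are the moments of one user who employs all of $\mathcal F$. The next lemma isolates them, and also the term $r=2$.

**Lemma 1 (Virtual User).** *Fix constants $C_0,\alpha>0$ and $r\in\{1,2\}$. There are a constant $m$ and computable numbers $a_1,\dots,a_m=O(n^m)$ such that*
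$$\Big\|\sum_{j=1}^ma_jC_{t,j}-M_t^{(r)}\Big\|\le n^{-\alpha}\qquad\text{for }1\le t\le C_0\log n .$$

The proof is in Appendix A.

### B. Estimating Cumulants of Logarithmic Order

Let $t,j\ge1$, $s=t+j$ and $\omega=e^{2\pi\mathrm i/s}$. Take $s$ received blocks, and form $s$ disjoint groups of $g=\lfloor N_r/s\rfloor$ antennas. Let $\hat\Sigma_{b,i}$ be the average of $yy^H$ over the columns $y$ of group $i$ in block $b$.

Let $\hat U_{b,i}$ be the traceless part of $\hat\Sigma_{b,i}/\varsigma$, and let $\hat A_{b,i}=(\operatorname{tr}\hat\Sigma_{b,i}-T\sigma^2)/N_t$. Define
$$\hat Z_i=\sum_{b=1}^s\omega^b\hat U_{b,i},\qquad \hat B_i=\sum_{b=1}^s\omega^b\hat A_{b,i},\qquad \hat C_{t,j}=\frac1s\,\hat Z_1\otimes\cdots\otimes\hat Z_t\prod_{i=t+1}^s\hat B_i .$$

**Lemma 2 (Variance).** *Let $t\le C_0\log n$ and $j\le m$, for constants $C_0$ and $m$. Then $\mathbb E\hat C_{t,j}=C_{t,j}$. For every real tensor $V$ with $\|V\|\le1$,*
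$$\mathbb E|\langle V,\hat C_{t,j}\rangle|^2\le\begin{cases}n^{O(1)}&\text{under Assumption 4},\\ n^{O(\log n)}&\text{under Assumption }4'.\end{cases}$$

The proof is in Appendix B.

A *moment query* asks for $\langle V,M_t^{(r)}\rangle$, where $r\in\{1,2\}$, $1\le t=O(\log n)$ and $\|V\|\le1$. The tensor $V$ must admit polynomial-time contraction with any product tensor.

Lemmas 1 and 2 and Chebyshev's inequality show that averaging over fresh blocks answers a query with any prescribed inverse-polynomial error and failure probability. The cost in blocks and time is $n^{O(1)}$ under Assumption 4, and $n^{O(\log n)}$ under Assumption 4′.

## VI. Multiuser Constellation Detection by Nested Projections

Put $h=\lceil\delta^{-1}\log(8n)\rceil$. By (1) and Assumption 2,
$$|\langle v_\ell^{\otimes h},v_{\ell'}^{\otimes h}\rangle|\le(1-\delta)^h\le\frac1{8n}\qquad(\ell\ne\ell'). \tag{6}$$
These tensor powers are nearly orthogonal, but too large to store. Following [6], [7], we compress them one factor at a time.

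**Algorithm 1 (Multiuser Constellation Detection).**

**Input:** Received symbols and an inverse-polynomial tolerance $\zeta\le1/(32n^2h)$. Each matrix below is estimated by moment queries to Frobenius error $\zeta$, and symmetrized.

**Initialization:** Let $\Pi_0$ be the identity on $\mathbb R$.

- **Step 1 (Compression).** For $i=1,\dots,h$, write $x_{i\ell}=(\Pi_{i-1}\otimes I)v_\ell^{\otimes i}$ and estimate $Q_i=\sum_\ell w_\ell x_{i\ell}x_{i\ell}^{\mathsf T}$. Let the rows of $R_i$ be the orthonormal eigenvectors of the estimate whose eigenvalues exceed $\zeta$. Abort if there are more than $n$. Set $\Pi_i=R_i(\Pi_{i-1}\otimes I)$.
- **Step 2 (Whitening).** Write $b_\ell=\Pi_hv_\ell^{\otimes h}$. For each $e$ in an orthonormal basis of $\mathbb H$, estimate
$$G=\sum_\ell w_\ell b_\ell b_\ell^{\mathsf T},\qquad G_e=\sum_\ell w_\ell\langle e,v_\ell\rangle b_\ell b_\ell^{\mathsf T}.$$
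Set $\hat J_e=\hat G^{-1/2}\hat G_e\hat G^{-1/2}$.
- **Step 3 (Diagonalization).** Draw a standard Gaussian $\xi\in\mathbb H$. For each unit eigenvector $\hat o$ of $\sum_e\langle\xi,e\rangle\hat J_e$, form $\hat v=\sum_e(\hat o^{\mathsf T}\hat J_e\hat o)\,e$.

**Output:** The dominant $N_t$-dimensional eigenspace of each $\hat v$.

Each $\Pi_i$ has orthonormal rows. It is stored as the list $R_1,\dots,R_i$ and applied to a product tensor by $i$ matrix–vector products. By (5), every matrix entry in Steps 1 and 2 is therefore a moment query of order at most $2h+1$.

**Lemma 3 (Constellation Size).** *If the estimates in Step 1 have error at most $\zeta$, then $\Pi_h$ has exactly $L$ rows. Moreover, $1-4nh\zeta\le\|b_\ell\|^2\le1$, and the Gram matrix of the $b_\ell$ is within $1/4$ of the identity in operator norm.*

The proof is in Appendix C.

## VII. Performance of Multiuser Constellation Detection

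### A. Recovering the Codewords and Their Owners

**Theorem 1 (Recognition).** *Fix $\alpha>0$, and let Assumptions 1–3 hold. For a suitable $\zeta=n^{-O(1)}$, Algorithm 1 recognizes $\mathcal F$ with accuracy $n^{-\alpha}$ and probability at least $1-1/n$. Its number of blocks and running time are*

*(a) $n^{O(1)}$ under Assumption 4;*

*(b) $n^{O(\log n)}$ under Assumption 4′.*

The proof is in Appendix D. The second term of (4) reveals which codewords have the same owner.

**Theorem 2 (Individual Constellations).** *In the setting of Theorem 1, suppose that no codeword is shared by two users. Suppose also that*
$$\|P_a+P_b-P_{a'}-P_{b'}\|^2\ge\delta N_t \tag{7}$$
*for all distinct multisets $\{a,b\}$ and $\{a',b'\}$. Then the partition of $\mathcal F$ into the users' constellations is recovered exactly, with probability at least $1-2/n$, within the same complexity bounds.*

Expanding the square shows that (7) holds whenever all distinct codewords satisfy $d_p^2\ge2N_t/3$.

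**Corollary 1 (Symbol Detection).** *In the setting of Theorem 2, suppose that $p_k=p$ for all $k$ and $\sigma^2\ge1/n$. With probability at least $1-2/n$, joint maximum a posteriori detection in the learned model has error probability within $n^{-\alpha}$ of the optimum for known constellations, up to relabeling.*

Both results are proved in Appendix E. The corollary makes no claim about the complexity of joint detection itself.

### B. The User Threshold

Fix $\kappa,\nu>0$. Call a system *balanced with exponents $(\kappa,\nu)$* if it satisfies the following conditions:

- $N_t=1$, $N_r=\lceil T^\nu\rceil$, $T^\kappa\le K\le2T^\kappa$, and $\sigma^2\le1$ is known.
- $p_k\le1/T$, $\lambda_\ell\ge T^{-3}$, and distinct codewords have $d_p^2\ge1/3$.
- $\|\sum_\ell\lambda_\ell P_\ell\|_{\rm op}\le2K/T$ and $\beta\le2K/T^2$.

Taking traces shows that the last two quantities are always at least $K/T$ and $K/T^2$. Balanced traffic is thus within a factor of two of being perfectly spread.

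**Theorem 3 (Sharp User Threshold).** *Let $\kappa^*=\min(2,1+\nu/2)$. Consider recognition of every balanced system with accuracy $1/4$ and probability at least $2/3$, for large $T$.*

*(a) If $\kappa<\kappa^*$, then $T^{O(1)}$ blocks and operations suffice.*

*(b) If $\kappa>\kappa^*$, then $T^{O(\log T)}$ blocks and operations suffice. For prime $T$ and every $\sigma\in[0,1]$, any receiver needs $T^{\Omega(\log T)}$ blocks in the worst case.*

The proof is in Appendix F. The results give the following picture.

- **Effect of Array Size:** The number of users that can be handled in polynomial time grows as $\sqrt{N_r}$, until $N_r\approx T^2$. Further antennas do not increase its exponent.
- **Effect of SNR:** The threshold is the same for $\sigma=1$ and $\sigma=0$. It is set by interference.
- **Effect of Constellation Size:** The cost in Theorem 1(a) is polynomial in $L$, whatever the size of the joint constellation.

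## VIII. Concluding Remarks

Under Assumptions 1–4, Grassmann constellations can be recognized in polynomial time from superpositions of many users, even when no received symbols cluster. For balanced sporadic traffic, the algorithm reaches the best possible exponent in the number of users.

The running-time exponents have not been optimized, and no practical performance is claimed. The results do not cover users that are never idle, unequal received powers, or a vanishing normalized minimum distance. The lower bound is a worst-case statement, so particular constellations may remain easy above the threshold.

## Appendix

### A. Proof of Lemma 1

For $t\ge1$, let $m_{k,t}=\nabla^t\phi_k(0)=\sum_\ell p_{k\ell}v_\ell^{\otimes t}$. We first show that
$$\|m_{k,t}\|\le\min(p_k,\sqrt\eta). \tag{8}$$
The bound $p_k$ is the triangle inequality, and it suffices under Assumption 4′. Under Assumption 4, Cauchy–Schwarz gives, for a unit tensor $V$,
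$$\langle V,m_{k,t}\rangle^2\le\sum_\ell p_{k\ell}\langle V,v_\ell^{\otimes t}\rangle^2\le\sum_\ell\lambda_\ell\|V(v_\ell,\cdot)\|^2\le\beta\le\eta .$$
Here $V(v_\ell,\cdot)$ is the contraction in the first index.

Thus every derivative tensor of $f_k$ at zero, including $f_k(0)$, has norm at most $2\sqrt\eta$. Those of positive order also have norm at most $2p_k$. The product rule writes $\nabla^t(f_k^i)(0)$ as $i^t$ products, each containing a factor of positive order. Hence
$$\|M_t^{(i)}\|\le2K\,i^t(2\sqrt\eta)^{i-1}. \tag{9}$$

The operator $\mathcal D=\big(1+\frac p{1-p}e^u\big)\partial_u$ satisfies $\mathcal Dz^i=iz^i$. For $m\ge2$, put
$$q(x)=(-1)^{r-1}x\prod_{1\le j\le m,\ j\ne r}\frac{x-j}{r-j}.$$
At $u=0$ we have $q(\mathcal D)=\sum_{j=1}^ma_j\partial_u^j$. Each $a_j$ is a fixed polynomial of degree at most $m$ in $p/(1-p)\le n$, so $a_j=O(n^m)$.

The series (4) converges uniformly on a complex neighborhood of the origin. Differentiating it term by term gives
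$$\sum_ja_jC_{t,j}=M_t^{(r)}+\sum_{i>m}\frac{(-1)^{i-1}q(i)}i\,M_t^{(i)} .$$
For $i>m$ we have $|q(i)|/i\le i^{m-1}/(m-2)!\le ie^i\le8^i$.

Choose $m$ so large that $C_0\log i\le ci/8$ for all $i>m$. Then $i^t\le n^{ci/8}$. For large $n$ we also have $16\le n^{c/8}$. By (9), term $i$ has norm at most
$$16^i\,i^t\,n^{1+c/2-ci/2}\le n^{2-ci/4}.$$
The sum over $i>m$ is at most $n^{2-cm/4}$. Requiring also $m\ge4(\alpha+2)/c$ completes the proof. ∎

### B. Proof of Lemma 2

Write $U_b,A_b,\Sigma_b$ for the values in block $b$. Put $Z=\sum_b\omega^bU_b$ and $B=\sum_b\omega^bA_b$.

*Mean.* Given the transmitted codewords, the antenna groups are independent and their estimates are unbiased. The conditional mean of $\hat C_{t,j}$ is therefore $s^{-1}Z^{\otimes t}B^j$.

A cumulant of $(Z,B)$ of order $e$ equals $\sum_b\omega^{be}$ times the corresponding cumulant of $(U,A)$. This factor is zero for $1\le e<s$ and equals $s$ for $e=s$. The moment–cumulant formula gives $\mathbb E\hat C_{t,j}=C_{t,j}$.

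*Fading and noise.* For $y\sim\mathcal{CN}(0,\Sigma)$ and Hermitian $S$,
$$\operatorname{Var}(y^HSy)=\operatorname{tr}(S\Sigma S\Sigma)\le\|\Sigma\|_{\rm op}^2\|S\|^2 .$$
Put $\tau=\sum_b\|\Sigma_b\|_{\rm op}^2/(g\varsigma^2)$. Viewing $Z$ as a vector, conditional independence gives
$$\mathbb E\big[|\langle V,\hat C_{t,j}\rangle|^2\,\big|\,\text{codewords}\big]\le V^{\mathsf T}(ZZ^H+\tau I)^{\otimes t}V\cdot\Big(|B|^2+T\sum_b\|\Sigma_b\|_{\rm op}^2\Big)^j. \tag{10}$$

Let $R=1+\sum_b(A_b+\sigma^2)$. The right side of (10) is at most $(3nR^2)^s$. The sum $\sum_bA_b$ consists of independent Bernoulli variables and has mean at most $sn$. Hence $\mathbb Ee^{R/(sn)}\le e^4$, and
$$\mathbb E(3nR^2)^{2s}\le n^{O(\log n)}. \tag{11}$$
This proves the claim under Assumption 4′. From now on, suppose Assumption 4 holds.

Let $\mathcal E$ be the event that every block has $A_b\le8n$ and $\|\Sigma_b\|_{\rm op}\le8\Gamma+\log^3n$. By (2),
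$$\Pr(\mathcal E^c)\le s\big(e^{-8n}+Te^{-\log^3n}\big).$$
By Cauchy–Schwarz and (11), $\mathcal E^c$ contributes at most one to the second moment.

On $\mathcal E$, the last factor of (10) is $n^{O(1)}$, and
$$\tau=O(\log^8n)\,(1+\Gamma^2/N_t)/N_r\le1 .$$
Expanding $(ZZ^H+I)^{\otimes t}$ produces $2^t=n^{O(1)}$ terms. It therefore remains to prove
$$\|\mathbb E(ZZ^H)^{\otimes e}\|_{\rm op}\le n^{O(1)}\qquad(1\le e\le t). \tag{12}$$

*Cumulants of the interference.* Since $\Psi(S,0)=\sum_k\log(1+\phi_k)$ and $\phi_k(0)=0$,
$$C_{2e,0}=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_\psi D_\psi,\qquad D_\psi=\sum_k\sum_{\ell_1,\dots,\ell_r}p_{k\ell_1}\cdots p_{k\ell_r}\bigotimes_{i=1}^{2e}v_{\ell_{\psi(i)}},$$
where $\psi$ runs over the surjections $\{1,\dots,2e\}\to\{1,\dots,r\}$.

We bound $D_\psi$ in two ways. First, (8) gives $\|D_\psi\|_{\rm op}\le K\eta^{(r-1)/2}$.

Second, let $V'$ be a unit tensor of order $e$. Then
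$$\sum_k\sum_{\ell_1,\dots,\ell_r}p_{k\ell_1}\cdots p_{k\ell_r}\Big\langle V',\bigotimes_{i\le e}v_{\ell_{\psi(i)}}\Big\rangle^2\le\sum_kp_k^{r-1}\sum_\ell p_{k\ell}\|V'(v_\ell,\cdot)\|^2\le\eta .$$
The same holds for the last $e$ factors. Cauchy–Schwarz then gives $\|D_\psi\|_{\rm op}\le\eta$.

Put $\eta_1=n^{-c^2/5}$. Using the second bound for $r\le5/c$ and the first for $r>5/c$ yields $\|D_\psi\|_{\rm op}\le\eta_1^r$. Consequently
$$\|C_{2e,0}\|_{\rm op}\le\chi_{2e},\qquad \chi_i:=\sum_{r\ge1}r^{i-1}\eta_1^r .$$

*Moments of the interference.* Apply the moment–cumulant formula to $\mathbb E[Z^{\otimes e}\otimes\bar Z^{\otimes e}]$. A part with $e_1$ copies of $Z$ and $e_2$ copies of $\bar Z$ carries the factor $\sum_b\omega^{b(e_1-e_2)}$. Since $|e_1-e_2|\le t<s$, it vanishes unless $e_1=e_2$.

Each surviving term is, up to permutations of rows and columns, a Kronecker product of matrices $sC_{2e_1,0}$. The left side of (12) is thus at most $\sum_{\mathcal P}\prod_{F\in\mathcal P}s\chi_{|F|}$, where $\mathcal P$ runs over all partitions of $2e$ elements. This sum is the derivative of order $2e$ at zero of
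$$\exp\Big(s\sum_{r\ge1}\frac{\eta_1^r}r(e^{rx}-1)\Big)=\Big(\frac{1-\eta_1}{1-\eta_1e^x}\Big)^s .$$
The function has nonnegative Taylor coefficients, and is at most $2^s$ at $x_0=\log(1/(2\eta_1))$. So the derivative is at most
$$2^s(2e)!\,x_0^{-2e}\le2^s(2t/x_0)^{2e}.$$
Since $x_0=\Theta(\log n)$ and $t=O(\log n)$, this is $n^{O(1)}$. ∎

### C. Proof of Lemma 3

The matrix $Q_i$ has rank at most $L$. By Weyl's inequality, $R_i$ has at most $L$ rows.

If a unit vector $y$ is orthogonal to those rows, then $w_\ell\langle y,x_{i\ell}\rangle^2\le y^{\mathsf T}Q_iy\le2\zeta$. Since $w_\ell\ge1/(2n)$,
$$\|x_{i\ell}\|^2-\|R_ix_{i\ell}\|^2\le4n\zeta .$$
Summing over $i$ gives $\|b_\ell\|^2\ge1-4nh\zeta$.

The component of $v_\ell^{\otimes h}$ outside the row space of $\Pi_h$ therefore has squared norm at most $4nh\zeta\le1/(8n)$. Together with (6), this shows that each entry of the Gram matrix is within $1/(4n)$ of the corresponding entry of $I$. The operator-norm bound follows. In particular, the $b_\ell$ are linearly independent, so $\Pi_h$ has at least $L$ rows. ∎

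### D. Proof of Theorem 1

The algorithm makes polynomially many queries, each on fresh blocks. Choose their failure probabilities so that all are accurate except with probability $n^{-2}$.

By Lemma 3, $G$ is an $L\times L$ matrix with $G\succeq\frac3{8n}I$. The $L$ vectors $o_\ell=\sqrt{w_\ell}\,G^{-1/2}b_\ell$ satisfy $\sum_\ell o_\ell o_\ell^{\mathsf T}=I$, so they form an orthonormal basis. Moreover,
$$J_e:=G^{-1/2}G_eG^{-1/2}=\sum_\ell\langle e,v_\ell\rangle\,o_\ell o_\ell^{\mathsf T}.$$
The map $G\mapsto G^{-1/2}$ is Lipschitz with constant $\frac12\gamma^{-3/2}$ on $\{G\succeq\gamma I\}$, and $\|G_e\|_{\rm op}\le2n$. Hence $\|\hat J_e-J_e\|_{\rm op}\le n^{O(1)}\zeta$.

The eigenvalues of $\sum_e\langle\xi,e\rangle J_e$ are the numbers $\langle\xi,v_\ell\rangle$. Each difference of two of them is Gaussian with variance at least $2\delta$. Except with probability $O(n^{-2})$, all gaps are therefore at least $n^{-4}$, and $\|\xi\|\le n^2$.

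By Davis–Kahan, the computed eigenvectors are within $n^{O(1)}\zeta$ of the $\pm o_\ell$. After relabeling,
$$\|\hat v_\ell-v_\ell\|\le n^{O(1)}\zeta ,$$
with an exponent that does not depend on $\zeta$.

The output projector $\hat P_\ell$ is a nearest rank-$N_t$ projector to $\varsigma\hat v_\ell+\frac{N_t}TI$. Thus $\|\hat P_\ell-P_\ell\|\le2\varsigma\|\hat v_\ell-v_\ell\|$. A sufficiently small inverse-polynomial $\zeta$ gives the stated accuracy. The costs follow from Section V-B. ∎

### E. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $\mathcal X$ consist of $0$, all $v_a$, and all $v_a+v_b$, including $a=b$. By (1), the sums have norm at least $\sqrt{4/3}$. Together with Assumption 2 and (7), this shows that the listed points are distinct and separated by a constant depending only on $\delta$. There are $O(n^2)$ of them, all of norm at most $2$.

Put $\theta_{k\ell}=p_{k\ell}/(1-\varepsilon_k)$. The function $f_k$ equals $\sum_\ell\theta_{k\ell}e^{\langle S,v_\ell\rangle}$ plus a constant of size at most $3$. Expanding its square gives, for $t\ge1$,
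$$M_t^{(2)}=\sum_{x\in\mathcal X\setminus\{0\}}\pi_x\,x^{\otimes t},\qquad \sum_x|\pi_x|\le16n .$$
For $a\ne b$, we have $\pi_{v_a+v_b}=2\sum_k\theta_{ka}\theta_{kb}$. This is at least $1/(2n^2)$ if $a$ and $b$ have the same owner, and zero otherwise. It suffices to estimate it within $1/(8n^2)$.

Theorem 1 supplies estimates $\tilde x$ of the points of $\mathcal X$ with error $n^{-\alpha'}$, for any constant $\alpha'$. Take $\tilde0=0$ and put $y_x=(1,\tilde x)/\|(1,\tilde x)\|$. For $x\ne x'$,
$$1-\langle y_x,y_{x'}\rangle^2\ge\|\tilde x-\tilde x'\|^2/100 .$$
So for some $h'=O(\log n)$, with a constant depending only on $\delta$, the matrix $E=(\langle y_x,y_{x'}\rangle^{h'})$ satisfies $\|E-I\|_{\rm op}\le1/2$.

For $x_0=v_a+v_b$, define
$$F(v)=\|(1,\tilde x_0)\|^{-h'}\sum_{x}(E^{-1})_{x_0x}\,\langle(1,v),y_x\rangle^{h'}.$$
Then $F(\tilde x)$ is one for $x=x_0$ and zero for every other $x\in\mathcal X$. In particular $F(0)=0$.

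By the binomial theorem, $\sum_x\pi_xF(x)$ is a combination of polynomially many moment queries with $r=2$. The coefficients, and the Lipschitz constant of $F$ on the ball of radius $3$, are at most $n^{C_1}$, where $C_1$ depends only on $\delta$. Thus $\sum_x\pi_xF(x)$ can be estimated to any inverse-polynomial accuracy, and it differs from $\pi_{x_0}$ by at most $16n^{1+C_1-\alpha'}$. Taking $\alpha'$ large completes the proof. ∎

*Corollary 1.* Here $\varepsilon_k=0$, so $w_\ell$ is the probability that the owner of codeword $\ell$ sends it. Since $o_\ell^{\mathsf T}Go_\ell=w_\ell\|b_\ell\|^2$, Lemma 3 and Appendix D show that $\hat o_\ell^{\mathsf T}\hat G\hat o_\ell$ estimates $w_\ell$ within $n^{O(1)}\zeta$.

For covariances $\Sigma,\Sigma'\succeq\sigma^2I$, the two conditional laws of $Y$ are within $\sqrt{N_r}\,\sigma^{-2}\|\Sigma-\Sigma'\|$ in $L^1$. This follows by integrating the square root of the Fisher information along the segment between them.

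Hence the learned and true joint laws of the codewords and $Y$ are within $n^{O(1)}\zeta$ in total variation. A rule that is optimal for one law loses at most twice this distance under the other. ∎

### F. Proof of Theorem 3

*Upper bounds.* Take $n=T^{\kappa+\nu+4}$, $p=0$, $\delta=1/3$ and $c$ small. Assumptions 1–3 and 4′ hold, so Theorem 1(b) applies.

We also have $\beta\le4T^{\kappa-2}$ and $\Gamma\le1+4T^{\kappa-1}$. If $\kappa<\kappa^*$, Assumption 4 therefore holds for small $c$, and Theorem 1(a) applies.

For the lower bound, let $\kappa>\kappa^*$ and let $T$ be a large prime. We construct two balanced systems that differ in one user.

*Two constellations with matching moments.* Put $t=\lfloor\log_2T\rfloor$ and $h_0=\lfloor t/20\rfloor$. Draw $\lceil t/2\rceil+1$ independent uniform vectors in $\mathbb F_2^t$. Let $\mathcal C_0$ be the span of all but the last, and let $\mathcal C_1$ be its translate by the last.

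At most $2^{0.47t}$ binary vectors have weight at most $t/10$. Union bounds therefore show that the following hold with probability tending to one:

- Every nontrivial combination of the drawn vectors has weight in $[0.1t,0.9t]$.
- No nonzero vector of weight at most $t/10$ is orthogonal to $\mathcal C_0$.

Fix such a choice. By the second property, every nonconstant character of degree at most $t/10$ has mean zero on both sets. So every polynomial of degree at most $t/10$ in the bits has the same mean on $\mathcal C_0$ and $\mathcal C_1$.

Map a binary word $b$ to the unit vector $x(b)=t^{-1/2}((-1)^{b_1},\dots,(-1)^{b_t},0,\dots,0)$. Distinct words of $\mathcal C_0\cup\mathcal C_1$ give $d_p^2\ge0.36$.

*The systems.* Every user is active with probability $T^{-2}$. In system $i\in\{0,1\}$, one special user chooses uniformly from $x(\mathcal C_i)$. Both systems also contain $\lceil T^{\kappa+2}\rceil$ background users, who choose uniformly among the $T^2$ chirps
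$$T^{-1/2}\big(e^{2\pi\mathrm i(aj^2+a'j)/T}\big)_{j=1}^T,\qquad a,a'\in\mathbb Z_T .$$

The chirps form $T$ orthonormal bases. By the quadratic Gauss sum, the squared overlap between chirps from different bases is $1/T$. Their vectors $v_\ell$ are therefore orthogonal across bases, and form a regular simplex within each basis.

Let $K_0\in[T^\kappa,T^\kappa+1]$ be the total background rate. The background has mean covariance $(K_0/T)I$ and load $K_0/(T(T-1))$. A chirp has squared overlap at most $(t+1)/T$ with any unit vector supported on $t+1$ coordinates. Both systems are thus balanced.

A special codeword of one system is at distance greater than $1/2$ from every codeword of the other. A successful receiver must therefore distinguish the systems. It suffices to show that their one-block laws are $T^{-\Omega(\log T)}$ apart in total variation, because $N$ blocks increase this distance by at most a factor $N$. We may condition on the special user being active.

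*Case 1: $\kappa>1+\nu/2$.* Reveal the background codewords to the receiver. Let $\Sigma_0$ be their covariance, including the noise. By (3), $\Sigma_0\succeq\frac{K_0}{2T}I$ except with probability $Te^{-K_0/(8T)}$, which is negligible because $\kappa>1$.

On this event, let $q_0$ be the density of $Y$ with column covariance $\Sigma_0$. Let $q_x$ be the density with covariance $\Sigma_0+xx^H$. A Gaussian integral gives
$$\int\frac{q_xq_{x'}}{q_0}=\big(1-|x^H\Sigma_0^{-1}x'|^2\big)^{-N_r}=\sum_{j\ge0}\binom{N_r+j-1}j|x^H\Sigma_0^{-1}x'|^{2j}.$$
Term $j$ is at most $\vartheta^j$, where $\vartheta=N_r(2T/K_0)^2=T^{-\Omega(1)}$.

Let $\Delta$ be the difference of the uniform measures on $x(\mathcal C_0)$ and $x(\mathcal C_1)$. Terms with $j<h_0$ integrate to zero against $\Delta$. By Cauchy–Schwarz,
$$\Big\|\int q_x\,d\Delta(x)\Big\|_{L^1}^2\le\iint\Big(\int\frac{q_xq_{x'}}{q_0}\Big)d\Delta(x)\,d\Delta(x')\le4\sum_{j\ge h_0}\vartheta^j=T^{-\Omega(\log T)} .$$

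*Case 2: $\kappa>2$.* We add users that hide the special user even from a receiver that observes $\Sigma$ exactly.

For each binary word $y$ of weight at most two, choose a separate standard basis vector $e_y$ outside the first $t$ coordinates. Add the three codewords $e_y$ and $(x(y)\pm e_y)/\sqrt2$ to both systems. There are at most $3t^2$ new codewords. Denote their projectors by $\tilde P_j$.

Give each new codeword $J=\lceil T^{(\kappa+2)/2}\rceil$ users who send only that codeword. All squared overlaps involving a new codeword are at most $1/2$, and the total added rate is $o(K/T^2)$. The systems therefore remain balanced, and the special codewords remain separated from all others.

The matrix $P(b)=x(b)x(b)^H$ is a quadratic multilinear polynomial in $b$. Identifying words with their supports,
$$P(b)=P(\emptyset)+\sum_ib_i\big(P(\{i\})-P(\emptyset)\big)+\sum_{i<i'}b_ib_{i'}\big(P(\{i,i'\})-P(\{i\})-P(\{i'\})+P(\emptyset)\big).$$
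Each $P(y)$ on the right is the sum of the projectors of $(x(y)\pm e_y)/\sqrt2$, minus that of $e_y$. Hence
$$P(b)=\sum_jz_j(b)\tilde P_j,$$
where each $z_j$ is an integer-valued polynomial of degree at most two, with $|z_j|\le3t^2$.

Let $\mathbf N=(N_j)$ count the active users of the new codewords. Its coordinates are independent $\mathrm{Bin}(J,T^{-2})$ variables. The special and added users affect $\Sigma$ only through $\mathbf N+\mathbf z(b)$. It is enough to compare the two laws of this vector. Adding $3t^2$ to each coordinate, we may assume that $z_j\ge0$ and $d:=\sum_jz_j\le18t^4$.

Write the translation by $\mathbf z$ as a product $S_1\cdots S_d$ of unit coordinate shifts. For $F\subseteq\{1,\dots,d\}$, put $\nabla_F=\prod_{i\in F}(S_i-I)$. Expanding the product gives
$$S_1\cdots S_d=\sum_{|F|<h_0}\nabla_F+\sum_{|F|=h_0}\nabla_F\prod_{i>\max F}S_i. \tag{13}$$
In the first sum, the mixed difference with orders $(i_j)$ has coefficient $\prod_j\binom{z_j(b)}{i_j}$. This polynomial has degree less than $2h_0$ in $b$. The first sum therefore has the same average over $\mathcal C_0$ and $\mathcal C_1$.

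For the second sum, we use two facts about a binomial law of variance $\upsilon$. Its first difference has $\ell^1$ norm equal to twice its largest mass, by unimodality. That mass is $O(\upsilon^{-1/2})$.

Write each $\mathrm{Bin}(J,T^{-2})$ as a convolution of $h_0$ copies of $\mathrm{Bin}(\lfloor J/h_0\rfloor,T^{-2})$ and a remainder. Assign each difference in $\nabla_F$ to a different copy. Each term of the second sum in (13), applied to the law of $\mathbf N$, then has $\ell^1$ norm at most $\big(C\sqrt{h_0}\,T^{-(\kappa-2)/4}\big)^{h_0}$, for an absolute constant $C$.

There are at most $(18t^4)^{h_0}$ such terms. The total variation distance is thus at most
$$\big(18Ct^4\sqrt{h_0}\,T^{-(\kappa-2)/4}\big)^{h_0}=T^{-\Omega(\log T)} .$$
The two cases cover all $\kappa>\kappa^*$. ∎
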